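# MINIMAX ESTIMATION OF LOCATION FROM THE SQUARED DENSITY UNDER HERMITE COEFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Ahmad (1982) estimated location and scale through the integrals $\int f^2$ and $\int xf^2$. His limit theorem for series estimates requires a uniformly continuous density of bounded variation whose coefficients are $O(j^{-r/2})$ with $r\ge3$. We determine how far $r$ can be lowered for the Hermite basis, when the observations are independent, the shape of the density is unknown and $r>3/2$.

In this range the scale can always be estimated at the rate $n^{-1/2}$. The location can be estimated uniformly at that rate if and only if $r\ge11/6$. For $r>11/6$ a modified series estimate is asymptotically normal. For $r<11/6$ every sequence of estimates fails to be root-$n$ consistent at some fixed density satisfying the conditions. We also find the minimax rate for $3/2<r<11/6$: up to constants under the coefficient condition alone, and up to logarithms when the total variation is bounded as well.

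*AMS subject classification:* Primary 62G05; Secondary 62C20, 62G20.

*Key words and phrases:* Location and scale, quadratic functionals, Hermite series, bounded variation, minimax lower bounds.

## 1. Introduction and results

Let $X_1,\dots,X_n$ be independent with density $f(x)=\sigma^{-1}g((x-\mu)/\sigma)$, where $g$ is unknown apart from the numbers $A=\int g^2$ and $B=\int xg^2$. Writing $I=\int f^2$ and $J=\int xf^2$, we have

$$\sigma(f)=A/I,\qquad \mu(f)=(J-B)/I. \tag{1}$$

Ahmad [1] proposed to insert kernel or orthogonal series estimates of $I$ and $J$ in (1), with the Hermite functions as his example of a basis. His Theorem 3.3 asserts asymptotic normality of the series estimates when $f$ is uniformly continuous, is of bounded variation, and has coefficients $O(j^{-r/2})$ for some $r\ge3$. We ask what any estimate can achieve for smaller $r$.

Let $\phi_j$, $j\ge0$, be the orthonormal Hermite functions. They satisfy $H\phi_j=\omega_j^2\phi_j$, where $H=-d^2/dx^2+x^2$ and $\omega_j=(2j+1)^{1/2}$. Put

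$$\theta_j(u)=\int u\phi_j,\qquad \|u\|_{\mathcal H}=\sup_j\omega_j^{r}|\theta_j(u)|,\qquad \|u\|_{\mathcal V}=\|u\|_{\mathcal H}+\mathrm{TV}(u),$$

where TV is total variation. Fix $L\ge2$. Let $\mathcal H_r$ and $\mathcal V_r$ be the classes of continuous square integrable densities with $\|f\|_{\mathcal H}\le L$ and $\|f\|_{\mathcal V}\le L$, respectively. Thus $\mathcal V_r$ expresses Ahmad's conditions on $f$. Both classes decrease as $r$ increases, and both norms of the standard normal density are less than 2. The minimax risk over a class $\mathcal F$ is

$$\rho_n(\mathcal F)=\inf_{T_n}\sup_{f\in\mathcal F}\mathrm E_f|T_n-\mu(f)|.$$

Throughout, $s=r-1>1/2$. We shall prove that

$$\rho_n(\mathcal H_r)\asymp\rho_n(\mathcal V_r)\asymp n^{-1/2}\qquad\text{if } r\ge 11/6, \tag{2}$$

whereas for $3/2<r<11/6$, that is, $1/2<s<5/6$,

$$\rho_n(\mathcal H_r)\asymp n^{-(4s-2)/(2s+1)},\qquad c(\log n)^{-8}\le n^{e(s)}\rho_n(\mathcal V_r)\le C(\log n)^2 . \tag{3}$$

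Here

$$e(s)=\min\left\{\frac{4(2s-1)}{6s-1},\ \max\left(\frac{6s-1}{6s+5},\ \frac{4s(6s-1)}{26s+5}\right)\right\}<\frac12 . \tag{4}$$

As $s$ increases, the three fractions in (4) are in force one after another. The changes occur at $(4\sqrt7-7)/6\approx0.5972$ and $(3+\sqrt{129})/24\approx0.5982$. Bounded variation therefore improves the rate throughout $3/2<r<11/6$, but it does not move the threshold.

The estimation of $I$ is well understood. Bickel and Ritov [4] found that the critical smoothness for the rate $n^{-1/2}$ is $1/4$. Laurent [11] constructed efficient series estimates without diagonal terms, also for bounded weights, and Giné and Nickl [8] treated kernel estimates on the line. Goldenshluger and Lepski [10] and Cleanthous, Georgiadis and Lepski [6] studied unweighted norms of densities with unbounded support. Coefficient conditions were considered by Fan [7] in white noise and by Singh, Sriperumbudur and Póczos [15] for the Fourier basis.

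We know of no earlier minimax result for $J$ on classes like ours. Our densities have $L^2$ smoothness above $1/2$, so the obstruction of [4] does not arise. The loss in (3) comes from the unbounded weight $x$ acting on fine structure far out in the tails.

Section 2 contains the upper bounds and the limit theorem, Section 3 the lower bounds, and Section 4 some concluding remarks. The positive constants $c,C$ may depend on $r,L,A,B$ and on functions that are held fixed, and $n$ is taken large.

## 2. Large-sample theory of the estimates

We use the classical bounds (see [3], [16])

$$\sup_x|\phi_j(x)|\le C\omega_j^{-1/6},\qquad \sup_{|x|\le\omega_j/2}|\phi_j(x)|\le C\omega_j^{-1/2}. \tag{5}$$

**LEMMA 2.1.** *Fix a smooth function $\psi$ with compact support. Let $R\ge1$, $|y|\le2R$, $0<h\le1$, $W=h^{-2}+Rh$ and $\psi_{y,h}(x)=h^{-1}\psi((x-y)/h)$. For every integer $N\ge0$,*

$$|\theta_j(\psi_{y,h})|\le C_N\left(1+\frac{|\omega_j^2-y^2|}{W}\right)^{-N}\min\Big\{\sup_{\operatorname{supp}\psi_{y,h}}|\phi_j|,\ h^{-1}\omega_j^{-1/2}\Big\}. \tag{6}$$

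PROOF. Drop the index $j$. We first show that $|\int_0^x\phi|\le C\omega^{-1/2}$; by parity we may take $x\ge0$. Put $Q=\omega^2-x^2$, so that $\phi''=-Q\phi$. The set where $|Q|<\omega^{2/3}$ has length at most $2\omega^{-1/3}$ and contributes at most $C\omega^{-1/2}$, by (5).

If $|Q(x)|\ge\omega^{2/3}$, then $|Q|\le6|Q(x)|$ on $[x,x+|Q(x)|^{-1/2}]$. Taylor's formula on this interval gives $|\phi'(x)|\le C\omega^{-1/6}|Q(x)|^{1/2}$. Hence, on any interval where $|Q|\ge\omega^{2/3}$,

$$\Big|\int\phi\Big|=\Big|[\phi'/Q]+\int\phi'Q'/Q^2\Big|\le C\omega^{-1/6}\omega^{-1/3}.$$

This proves the claim, and integration by parts gives (6) for $N=0$.

In the variable $t=(x-y)/h$ we have $H-y^2=-h^{-2}d^2/dt^2+2yht+h^2t^2$. Thus $(H-y^2)^N\psi_{y,h}=W^N\tilde\psi_{y,h}$, where $\tilde\psi$ is supported in $\operatorname{supp}\psi$ and has bounded $C^1$ norm. The $j$th coefficient of the left side is $(\omega_j^2-y^2)^N\theta_j(\psi_{y,h})$. Applying the case $N=0$ to $\psi$ and $\tilde\psi$ gives (6). QED

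In the rest of this section $R$ runs over $1,2,4,\dots$. The *shells* are $S_1=[-2,2)$ and $S_R=[-2R,-R)\cup[R,2R)$ for $R\ge2$. A *cell* is a dyadic interval, and cell lengths are always rounded down to a power of two. Let $P_h$ denote averaging over the cells of length $h$. Put

$$a=R^{-1/3},\qquad p=R^{-s-1/2},\qquad w=R^{-s-5/6},\qquad \kappa=\frac{2s-1}{2s+1}.$$

**LEMMA 2.2.** *Let $1/2<s<1$. If $u\in L^2$, $\|u\|_{\mathcal H}\le L$ and $h\le1$, then*

$$\int_{S_R}u^2\le CR^{-2s},\qquad \|u-P_hu\|_2\le Ch^s,\qquad \|u-P_hu\|_\infty\le Ch^{s-1/2}. \tag{7}$$

*If $f\in\mathcal H_r$, then on $S_R$*

$$P_af\le Cp,\qquad f\le Cw^\kappa=CR^{1/2-s-\kappa/3}. \tag{8}$$

PROOF. For $\lambda\ge1$ let $u_\lambda=\sum_{\omega_j\le\lambda}\theta_j(u)\phi_j$. Then $\|u\|_2\le C$, $\|u-u_\lambda\|_2\le C\lambda^{-s}$, and

$$\|xu_\lambda\|_2^2+\|u_\lambda'\|_2^2=\sum_{\omega_j\le\lambda}\omega_j^2\theta_j(u)^2\le C\lambda^{2-2s}.$$

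Taking $\lambda=R$ gives the first bound in (7). Taking $\lambda=1/h$ and using Poincaré's inequality gives the second. The third follows by summing $\|P_{h/2}u-P_hu\|_\infty\le Ch^{s-1/2}$ over dyadic lengths.

For (8), choose $\psi\ge1_{[0,1]}$. Since $f\ge0$, its average over a cell $[y,y+a)\subset S_R$ is at most $\int f\psi_{y,a}$. By Parseval's identity and (6), with $W\asymp R^{2/3}$, this is at most

$$C\sum_j\omega_j^{-r-1/6}\big(1+|\omega_j^2-y^2|/W\big)^{-N}.$$

The terms with $\omega_j\ge R/2$ contribute at most $CR^{-r-1/6}W\le Cp$. The others contribute at most $CR^{2-4N/3}\le Cp$ if $N\ge3$.

Each cell of length at most $a$ in $S_R$ therefore has mass at most $Cw$. By (7), $f\le C(w/h+h^{s-1/2})$ on $S_R$ for $h\le a$. Take $h=w^{2/(2s+1)}$. QED

In particular, uniformly on $\mathcal H_r$, the density is bounded, $\int|x|f^2\le C$, and $S_R$ has mass at most $CR^{1/2-s}$. Half the mass thus lies in a fixed interval, so $c\le I\le C$.

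Let $\Pi$ be a partition of $S_R$ into cells $D$ of length at most $h\le1$. Denote their midpoints, probabilities and sample counts by $x_D$, $m_D$ and $N_D$, and let $P$ be averaging over $\Pi$. Define

$$\hat J_\Pi=\sum_{D\in\Pi}\frac{x_DN_D(N_D-1)}{n(n-1)|D|},\qquad E_\Pi=\int_{S_R}(f-Pf)^2 .$$

**LEMMA 2.3.** *If $1/2<s<1$ and $f\in\mathcal H_r$, then*

$$\mathrm E\Big|\hat J_\Pi-\int_{S_R}xf^2\Big|\le CR\Big\{E_\Pi+(ph)^2+\Big(\frac1n\int_{S_R}(Pf)^3\Big)^{1/2}+\frac1n\Big(\sum_D\frac{m_D^2}{|D|^2}\Big)^{1/2}\Big\}. \tag{9}$$

PROOF. Up to sign, the bias is

$$\int_{S_R}x(f-Pf)^2+2\sum_D\int_D(x-x_D)\,Pf\,(f-Pf).$$

By (7) its modulus is at most $2RE_\Pi+ChR^{-s}E_\Pi^{1/2}$, which gives the first two terms. A U-statistic with symmetric kernel $G$ has variance at most $4n^{-1}\mathrm E[\mathrm E(G|X_1)]^2+4n^{-2}\mathrm EG^2$. With $G(x,y)=\sum_Dx_D|D|^{-1}1_D(x)1_D(y)$ this gives the last two terms. QED

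If all cells have length $h$, the last sum in (9) is at most $CR^{-2s}/h$. Call the partition into cells of length $h_R=(n^2R^{2s})^{-1/(4s+1)}$ *fine*. By (7), (9) and Jensen's inequality, its error is at most

$$CRh_R^{2s}+CR\Big(n^{-1}\int_{S_R}f^3\Big)^{1/2}. \tag{10}$$

For fixed $n$, the first term grows as a positive power of $R$.

**THEOREM 2.1.** *Let $r>3/2$. The scale can be estimated with risk $O(n^{-1/2})$ uniformly on $\mathcal H_r$, and*

$$\rho_n(\mathcal H_r)\le Cn^{-\min\{1/2,\ (4s-2)/(2s+1)\}}.$$

PROOF. We may assume $s\le5/6$. Estimate $I$ by $\hat I=\sum_DN_D(N_D-1)/\{n(n-1)|D|\}$, summing over all cells of length $1/n$. As in Lemma 2.3, the bias is $O(n^{-2s})$ and the variance is $O(1/n)$. We truncate estimates of $I$ to $[c,C]$ and estimates of $J$ to $[-C,C]$. By (1), it then remains only to estimate $J$.

Put $R_0=n^{2/(2s+1)}$. Use the fine partition on the shells with $R\le R_0$, and the estimate zero on the others. The omitted shells contribute at most $CR_0^{1-2s}$. Since $h_{R_0}=1/R_0$, so do the first terms in (10).

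By (7) and (8), $\int_{S_R}f^3\le CR^{1/2-3s-\kappa/3}$. Since $5/4-3s/2\ge0$, the second term in (10) is at most

$$Cn^{-1/2}R_0^{5/4-3s/2}R^{-\kappa/6}=CR_0^{1-2s}R^{-\kappa/6}.$$

The factors $R^{-\kappa/6}$ are summable, and $R_0^{1-2s}$ is the asserted rate. QED

For the class $\mathcal V_r$ put

$$b=\max\Big\{\frac6{6s+5},\frac{24s}{26s+5}\Big\},\qquad R_1=n^b,\qquad R_2=n^{4/(6s-1)}. \tag{11}$$

For $1/2<s<5/6$ we have $R_1<n<R_2<n^2$ and

$$\delta_n:=n^{-e(s)}=\max\{R_1^{1/6-s},R_2^{1-2s}\}\ge n^{-1/2}. \tag{12}$$

**THEOREM 2.2.** *If $3/2<r<11/6$, then $\rho_n(\mathcal V_r)\le C(\log n)^2\delta_n$.*

PROOF. The shells with $R>R_2$ contribute at most $C\delta_n$ to $J$ and are omitted. It suffices to obtain an error $C\delta_n\log n$ on each of the remaining $O(\log n)$ shells. For any family of disjoint cells,

$$\sum_D\int_D(f-Pf)^2=\sum_D\int_Df(f-Pf)\le\sum_Dm_D\operatorname{osc}_Df\le L\max_Dm_D. \tag{13}$$

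In particular, by (8),

$$\int_{S_R}(f-P_af)^2\le Cw. \tag{14}$$

*Case 1: $R_1<R\le R_2$.* Use cells of length $h=\max(a,R^{1/3}n^{-2/3})\le1$. Then $Pf\le Cp$, and $E_\Pi\le Cph$ by (13). The last term in the braces of (9) is at most $Cn^{-1}R^{-s}h^{-1/2}\le Cph$. The third term, multiplied by $R$, is at most $Cn^{-1/2}R^{3/4-3s/2}\le Cn^{-1/2}$. Finally,

$$Rph\le\max\{R^{1/6-s},R^{5/6-s}n^{-2/3}\}\le\delta_n,$$

because $n^{2/3}=R_2^{s-1/6}$.

*Case 2: $R\le R_1$ and $b=24s/(26s+5)$.* Use the fine partition. At $R=R_1$ we have $h_R^{2s}=w$, so the first term in (10) is at most $C\delta_n$. Writing $f=P_af+(f-P_af)$ and using (7), (8) and (14), we obtain

$$\int_{S_R}f^3\le C\big(pR^{-2s}+w^{1+\kappa}\big). \tag{15}$$

The second term in (10) is therefore at most $Cn^{-1/2}+Cn^{-1/2}Rw^{2s/(2s+1)}$. The last expression is a power of $R$, so only the endpoints need checking. At $R=1$ it is $Cn^{-1/2}$. At $R=R_1$ it is at most $CRw\le C\delta_n$, because $b(s+5/6)\le s+1/2$.

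*Case 3: $R\le R_1$ and $b=6/(6s+5)$.* Now $w\ge1/n$, with equality at $R_1$. We choose the partition from the data, in the spirit of the thresholding estimates of Cai and Low [5]. At the cost of a constant factor, suppose that two independent samples of size $n$ are available.

Divide $S_R$ into cells of length $h=1/(np)$. Then $1/n\le h\le a$, and there are at most $8n$ cells. Call a cell heavy if it contains at least $20\log n$ points of the first sample. By Chernoff's bounds, outside an event of probability $O(n^{-3})$, in all these shells the heavy cells have $m_D\ge(\log n)/n$ and the others have $m_D\le40(\log n)/n$. The exceptional event is negligible, since the final estimate is truncated.

Subdivide the heavy cells into cells of length $1/n$, and compute $\hat J_\Pi$ from the second sample. On the union $U$ of the heavy cells, $P_hf\ge p\log n\ge2P_af$. Hence $\|P_af\|_{L^2(U)}\le\frac12\|f\|_{L^2(U)}$, and (14) gives $\int_Uf^2\le Cw$. Together with (7) and (13), this yields

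$$E_\Pi\le C\frac{\log n}n+Cn^{-2s},\qquad \sum_D\frac{m_D^2}{|D|^2}\le Cn(pR^{-2s}+w).$$

By (9) and (15), the error is at most

$$C\{Rn^{-1}\log n+n^{-1/2}+R(w/n)^{1/2}\}.$$

This increases with $R$ and is at most $C\delta_n\log n$ at $R_1$. QED

We now return to the series method. For $\gamma(x)=c_0+c_1x$, estimate $M=\int\gamma f^2$ by

$$\hat M=\frac1{n(n-1)}\sum_{i\ne l}\gamma(X_i)\Phi(X_i,X_l),\qquad \Phi(x,y)=\sum_{j=0}^{q}\phi_j(x)\phi_j(y),\qquad q=\lceil n^{3/2}\rceil .$$

This is Ahmad's series estimate with the diagonal removed, as in [11], and with many more terms.

**THEOREM 2.3.** *If $f\in\mathcal H_r$ for some $r>11/6$, then $n^{1/2}(\hat M-M)$ is asymptotically normal with mean zero and variance $4\operatorname{Var}\{\gamma(X_1)f(X_1)\}<\infty$. Consequently the resulting estimates of $\mu$ and $\sigma$ are jointly asymptotically normal at the rate $n^{-1/2}$.*

PROOF. We may assume $5/6<s<1$. Put $\lambda=q^{1/2}\asymp n^{3/4}$, $f_q=\sum_{j\le q}\theta_j(f)\phi_j$ and $u=f-f_q$. By (7) and $\|u\|_2\le C\lambda^{-s}$, we have $\int_{S_R}u^2\le C\max(R,\lambda)^{-2s}$. Summing over shells and using (8),

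$$\int|\gamma|u^2\le C\lambda^{1-2s},\qquad \int\gamma^2u^2f\le C\lambda^{5/2-3s}\to0,\qquad \int\gamma^2f^3<\infty.$$

The three-term recurrence for the $\phi_j$ now gives

$$M-\mathrm E\hat M=\int\gamma u^2+c_1\{(q+1)/2\}^{1/2}\theta_q(f)\theta_{q+1}(f)=o(n^{-1/2}).$$

The symmetric kernel of $\hat M$ is $G(x,y)=\frac12\{\gamma(x)+\gamma(y)\}\Phi(x,y)$. The Christoffel–Darboux formula reads

$$(x-y)\Phi(x,y)=\{(q+1)/2\}^{1/2}\{\phi_{q+1}(x)\phi_q(y)-\phi_q(x)\phi_{q+1}(y)\}.$$

It shows that $\int G(x,y)f(y)\,dy=\gamma(x)f_q(x)+o(1)$ uniformly in $x$. This function therefore converges to $\gamma f$ in $L^2(f)$. By Hoeffding's decomposition, it remains to prove $\mathrm EG^2=o(n)$.

We have $G^2=\gamma(x)\gamma(y)\Phi^2+\frac14c_1^2(x-y)^2\Phi^2$ and $\int\Phi^2(x,y)\,dy=\Phi(x,x)$. Hence

$$\mathrm EG^2\le\int\gamma^2f^2\,\Phi(x,x)\,dx+Cq\,\mathrm E\phi_q^2(X_1)\,\mathrm E\phi_{q+1}^2(X_1).$$

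Mehler's formula

$$\sum_jt^j\phi_j^2(x)=\{\pi(1-t^2)\}^{-1/2}e^{-x^2(1-t)/(1+t)},$$

with $t=e^{-1/q}$, gives $\Phi(x,x)\le C\lambda e^{-cx^2/\lambda^2}$. By (7), the first term is $O(\lambda^{3-2s})=o(n)$. By (5) and dominated convergence, $\mathrm E\phi_q^2(X_1)=o(q^{-1/6})$, so the second is $o(q^{2/3})=o(n)$.

The last assertion follows from the Cramér–Wold device and the delta method. QED

## 3. Lower bounds

We perturb a density by a low, wide background and a random collection of bumps in $[R,2R]$. Let $1/2<s<5/6$, and fix a continuous square integrable density $f_0$ with $\|f_0\|_{\mathcal H}<\infty$. Let $R$ be a positive power of $n$, and put

$$p=R^{-s-1/2},\qquad v(x)=pe^{-x^2/(2R^2)}.$$

The generating function of the Hermite polynomials gives

$$\int e^{-tx^2/2}\phi_{2l}(x)\,dx=\pi^{1/4}\Big\{\frac2{1+t}\binom{2l}l4^{-l}\Big\}^{1/2}\Big(\frac{1-t}{1+t}\Big)^l, \tag{16}$$

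and the odd coefficients vanish. Thus $|\theta_j(v)|\le Cp\,\omega_j^{-1/2}e^{-c\omega_j^2/R^2}$, so $\|v\|_{\mathcal V}\le C$. Also $\int v\to0$ and $\int(1+|x|)v^2\to0$.

Fix a smooth density $\psi$ supported in $[0,1]$. For $0<h\le1$ put $K=\lfloor R/h\rfloor$, $x_i=R+(i-1)h$ and $\psi_i=\psi_{x_i,h}$. For $0<\varepsilon\le1$, $m>0$ and a random vector $\eta\in\mathbb R^K$, define

$$F_0=f_0+\varepsilon v,\qquad u=\varepsilon^2m\sum_{i=1}^K\eta_i\psi_i,\qquad F=F_0+u.$$

We shall always have $u\ge-\varepsilon v/2$. Then $Z=\int F\ge1$, and $F/Z$ is a density. We write $\mu(F)$ for $\mu(F/Z)$, and put $\mu_0=\mu(F_0)$ and $I_0=\int F_0^2$. Both converge to the corresponding values for $f_0$.

A Poisson process of intensity $2nF$ has at least $n$ points with probability tending to one, and $n$ of them chosen at random form a sample from $F/Z$. It therefore suffices to prove the testing bounds for these processes.

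In the next two lemmas $k\ge1$ is the effective number of bumps.

**LEMMA 3.1.** *Suppose $\mathrm E\eta=0$ and $\operatorname{Cov}\eta\le(k/K)\mathrm{Id}$. If $\Delta=km^2/h$ satisfies $cR^{-5/3}\le\Delta\le R^{-1}$, then*

$$\mu(F)=\mu_0+I_0^{-1}\int(x-\mu_0)u^2+O_P(R^{5/6}\Delta). \tag{17}$$

PROOF. With $Z_0=\int F_0$, (1) gives

$$\{\mu(F)-\mu_0\}\int F^2=\int(x-\mu_0)u^2+2\int(x-\mu_0)F_0u-B(Z^2-Z_0^2).$$

We have $\mathrm E(Z-Z_0)^2\le km^2\le\Delta$. By Bessel's inequality and (7),

$$\mathrm E\Big\{\int(x-\mu_0)F_0u\Big\}^2\le C\frac{km^2}{Kh}R^{2-2s}\le C\Delta .$$

Also $\mathrm E\|u\|_2^2\le C\Delta$. Hence $\int F^2=I_0+O_P(\Delta^{1/2})$ and $\int(x-\mu_0)u^2=O_P(1)$. The remainder in (17) is therefore $O_P(\Delta^{1/2})$, and $\Delta^{1/2}\le CR^{5/6}\Delta$. QED

**LEMMA 3.2.** *Suppose $h\le1/R$, $m\le R^{-s-5/6}$ and $km^2\le h^{2s+1}$. Put $y_{ij}=\omega_j^rm\,\theta_j(\psi_i)$ and $\beta_j=(1+h\omega_j)^{-1}$. Then*

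$$\max_iy_{ij}^2\le C\beta_j^2,\qquad \frac kK\sum_iy_{ij}^2\le C\beta_j^2. \tag{18}$$

PROOF. If $\omega_j\le4R$, then $\beta_j\ge1/5$, and $|y_{ij}|\le CR^{s+5/6}m\le C$ by (5). Bessel's inequality gives $\sum_i\theta_j(\psi_i)^2\le C/h$, so the second quantity is at most $CR^{2s+1}km^2\le C$.

If $\omega_j>4R$, then (5) and (6), with $W\le2h^{-2}$, give $|\theta_j(\psi_i)|\le C\omega_j^{-1/2}\beta_j^3$. Both quantities are then at most $C(h\omega_j)^{2s+1}\beta_j^6\le C\beta_j^2$. QED

We shall also use the elementary bound

$$\sum_je^{-ct/\beta_j}\le Ch^{-2}e^{-ct},\qquad t\ge1. \tag{19}$$

**THEOREM 3.1.** *For every $r>3/2$, $\rho_n(\mathcal V_r)\ge cn^{-1/2}$. For $3/2<r<11/6$, $\rho_n(\mathcal H_r)\ge cn^{-(4s-2)/(2s+1)}$.*

PROOF. Let $f_0$ be standard normal. Take a nonzero odd smooth function $\chi$ with compact support and $x\chi(x)\ge0$. The densities $f_0$ and $f_0+n^{-1/2}\chi$ belong to $\mathcal V_r$. Their chi-square divergence is $O(1/n)$, and their locations differ by at least $cn^{-1/2}$. This proves the first assertion.

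For the second, take

$$R=n^{2/(2s+1)},\qquad h=1/R,\qquad k=K,\qquad m=ph.$$

Then $K\asymp h^{-2}$, $\Delta\asymp R^{-2s}$, $nm=1/R$, and Lemma 3.2 applies. Let $\eta$ be a standard Gaussian vector conditioned on the symmetric convex set

$$\mathcal K=\Big\{\eta:\ \max_i|\eta_i|\le t,\quad \sup_j\Big|\sum_i\eta_iy_{ij}\Big|\le t\Big\}.$$

The use of such a set to avoid a logarithmic loss goes back to Gluskin [9].

Šidák's inequality [14] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. By (18) and (19), the measure of $\mathcal K$ is thus at least $\exp(-CKe^{-ct^2})$ for large $t$. The Gaussian measure of $\{|\eta|^2\le K/2\}$ is at most $e^{-K/16}$. We can therefore fix $t$ so that, under the conditional law, $|\eta|^2>K/2$ with probability tending to one.

By Anderson's inequality [2], translation cannot increase the Gaussian measure of $\mathcal K$. Completing the square gives

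$$\mathrm E\,e^{\langle z,\eta\rangle}\le e^{|z|^2/2},\qquad z\in\mathbb R^K. \tag{20}$$

In particular $\mathrm E\eta=0$ and $\operatorname{Cov}\eta\le\mathrm{Id}$.

For a small constant $\varepsilon$ we have $|u|\le\varepsilon v/2$ and $\|F\|_{\mathcal H}\le\|f_0\|_{\mathcal H}+C\varepsilon+t\varepsilon^2\le L$. Thus $F/Z$ and $F_0/Z_0$ belong to $\mathcal H_r$. By Lemma 3.1, with probability tending to one,

$$\mu(F)-\mu_0\ge c\varepsilon^4R^{1-2s}. \tag{21}$$

Consider the likelihood ratio of the mixture of Poisson processes with respect to the process of intensity $2nF_0$. Its second moment is $\mathrm E\exp(\sum_i\tau_i\eta_i\eta_i')$, where $\eta'$ is an independent copy of $\eta$ and

$$\tau_i=2n\varepsilon^4m^2\int\psi_i^2/F_0\le C\varepsilon^3nm^2/(ph)=C\varepsilon^3/R .$$

By (20) and $|\eta_i'|\le t$, this moment is at most $\exp(Ct^2\varepsilon^6)$. For small $\varepsilon$ the two laws are within total variation distance $1/4$. Together with (21), this forces a risk of at least $cR^{1-2s}$. QED

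Let $\mathcal X_r$ be the set of all continuous densities with $\|f\|_{\mathcal V}<\infty$. It is complete in the metric induced by $\|\cdot\|_1+\|\cdot\|_{\mathcal V}$. The next bound holds near each of its points.

**THEOREM 3.2.** *Let $3/2<r<11/6$ and $f_0\in\mathcal X_r$. There is $c>0$ such that, for every neighbourhood $\mathcal N$ of $f_0$ in $\mathcal X_r$,*

$$\liminf_n\ \inf_{T_n}\sup_{f\in\mathcal N}\mathrm P_f\big\{|T_n-\mu(f)|>c(\log n)^{-8}n^{-e(s)}\big\}\ge\tfrac12 .$$

*In particular, $\rho_n(\mathcal V_r)\ge c(\log n)^{-8}n^{-e(s)}$.*

PROOF. Put $\varepsilon=1/\log n$. With the notation (11), we use two configurations:

- (A) $R=R_2$, $\quad m=R^{-2s}$, $\quad h=R^{1/2-s}$;
- (B) $R=R_1$, $\quad m=R^{-s-5/6}$, $\quad h=m^{1/(2s)}$.

In both we take $k=h/m$, so that $\Delta=m\in[R^{-5/3},R^{-1}]$. Substitution gives

$$n^c\le k\le R/h\le n^C,\qquad h\le pR,\qquad nm\le1,\qquad n^2hm^2R^{2s}\le1. \tag{22}$$

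In (B), the last two inequalities are exactly $b\ge6/(6s+5)$ and $b\ge24s/(26s+5)$. By (12), the larger of the two values of $R\Delta$ is $n^{-e(s)}$.

*The priors.* We use moment matching [12], in the form of [10] where all moments up to a given order agree except one. Let $d=\lceil\log n\rceil$. By Markov's inequality for derivatives, every polynomial $P$ of degree at most $d$ satisfies $|P''(0)/2|\le2d^4\sup_{[0,1]}|P|$. By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P''(0)/2$ is represented by a signed measure on $[0,1]$ with mass zero and norm at most $2d^4$.

Normalize its negative and positive parts to probability measures $\nu_0$ and $\nu_1$. Their moments of orders $1,3,4,\dots,d$ agree, while their second moments differ by some $\zeta\in[d^{-4},1]$.

Put $\alpha=k/(4K)\le1/2$. Under prior $\iota\in\{0,1\}$ let the $\xi_i$ be independent with law $(1-\alpha)\delta_0+\alpha\nu_\iota$, where $\delta_0$ is the unit mass at zero. Set $\eta_i=\xi_i-\mathrm E\xi_i$. The negative part of $u$ is at most $C\varepsilon^2\alpha m/h\le C\varepsilon^2h/R\le C\varepsilon^2p$. Hence $u\ge-\varepsilon v/2$, as required.

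*Membership in $\mathcal N$.* We have $\mathrm E\{\mathrm{TV}(u)+\|u\|_1\}\le C\varepsilon^2km/h=C\varepsilon^2$.

In (A), $h\ge R^{-1/3}$, so $W\asymp Rh$ in Lemma 2.1. The numbers $x_i^2$ are at least $2Rh$ apart, and $m/h=p$. Summing (6) over $i$ with $N=2$, we get

$$|\theta_j(u)|\le C\varepsilon^2p\,\omega_j^{-1/2}\min\{1,(R/\omega_j)^2\}\le C\varepsilon^2\omega_j^{-r}.$$

In (B), Lemma 3.2 applies. Bernstein's inequality gives $\mathrm P\{|\sum_i\eta_iy_{ij}|>t\}\le2e^{-ct/\beta_j}$ for $t\ge1$. By (19), with $t$ a large multiple of $\log n$, we have $\|u\|_{\mathcal H}\le C\varepsilon$ with probability tending to one.

In both cases $F/Z\to f_0$ in $\mathcal X_r$, in probability under each prior.

*Separation.* We have

$$\int(x-\mu_0)u^2=\varepsilon^4m^2\sum_i\eta_i^2\int(x-\mu_0)\psi_i^2,$$

and each integral on the right is positive and of order $R/h$. The expectations under the two priors therefore differ by at least $c\varepsilon^4\zeta R\Delta$. The standard deviations are at most $CR\Delta k^{-1/2}$. Since $k$ and $R$ are positive powers of $n$, Lemma 3.1 applies and shows that $\mu(F)$ concentrates on two fixed intervals, one for each prior, at distance at least $c(\log n)^{-8}R\Delta$.

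*Indistinguishability.* Write $F=F_1+\varepsilon^2m\sum_i\xi_i\psi_i$. The function $F_1\ge\varepsilon v/2$ is nonrandom and is the same for both priors. Under either mixture, the restrictions of the process to the intervals $[x_i,x_i+h)$ and to the rest of the line are independent.

On the $i$th interval, given $\xi_i=\xi$, the likelihood ratio with respect to intensity $2nF_1$ is

$$\Lambda(\xi)=e^{-z\xi}\prod_{x}\Big\{1+\xi\,\frac{\varepsilon^2m\psi_i(x)}{F_1(x)}\Big\}=\sum_{l\ge0}\Lambda_l\xi^l,\qquad z=2n\varepsilon^2m\le2\varepsilon^2,$$

where the product runs over the observed points. Under the reference process,

$$\mathrm E\Lambda(\xi)\Lambda(\xi')=e^{\tau\xi\xi'},\qquad \tau=2n\varepsilon^4m^2\int\psi_i^2/F_1\le C\varepsilon^3nm^2/(ph).$$

Comparing coefficients gives $\mathrm E\Lambda_2^2=\tau^2/2$. Replacing $e^{-z\xi}$ by $e^{z\xi}$ gives a series whose coefficients dominate $|\Lambda_l|$ and whose expectation is $e^{2z\xi}$. Thus $\mathrm E|\Lambda_l|\le(2z)^l/l!$.

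The two mixture likelihoods $\ell_\iota=1-\alpha+\alpha\int\Lambda\,d\nu_\iota$ are at least $1/2$. By the matching of moments,

$$\ell_1-\ell_0=\alpha\zeta\Lambda_2+\alpha Y,\qquad \mathrm E|Y|\le(2z)^d .$$

Considering which of these two summands is larger in modulus, we find

$$(\ell_1^{1/2}-\ell_0^{1/2})^2\le\min\{(\ell_1-\ell_0)^2,|\ell_1-\ell_0|\}\le4\alpha^2\Lambda_2^2+2\alpha|Y|.$$

Squared Hellinger distance is subadditive over independent components. For the two mixtures it is therefore at most

$$CK\alpha^2\frac{\varepsilon^6n^2m^4}{p^2h^2}+Ck(4\varepsilon^2)^d\le C\varepsilon^6n^2hm^2R^{2s}+Ck(4\varepsilon^2)^d,$$

which tends to zero by (22).

The sum of the two error probabilities of any test between the priors is thus at least $1-o(1)$. With the separation above, this proves the first assertion. For the second, take $f_0$ standard normal, which is an interior point of $\mathcal V_r$. QED

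Theorems 2.1, 2.2, 3.1 and 3.2 prove (2) and (3). Ahmad's theorem concerns a fixed density, so we also give a lower bound of that kind, as Ritov and Bickel [13] did for $I$.

**COROLLARY 3.1.** *Let $3/2<r<11/6$, and let $T_n$ be any sequence of estimates. For every $f$ in a dense $G_\delta$ subset of $\mathcal X_r$,*

$$\mathrm P_f\{|T_n-\mu(f)|>(\log n)^{-9}n^{-e(s)}\}>\tfrac13\quad\text{for infinitely many }n.$$

*Hence neither $\mu$ nor $J$ has an estimate that is root-$n$ consistent at every $f\in\mathcal X_r$.*

PROOF. By (7), $\int(1+|x|)u^2\le C\|u\|_{\mathcal H}^2$, so $\mu$ is continuous on $\mathcal X_r$. The displayed probability is therefore lower semicontinuous in $f$. For each $N$, the set of $f$ for which it is at most $1/3$ for all $n\ge N$ is closed. By Theorem 3.2 this set has empty interior, and Baire's theorem gives the first assertion.

The second follows from $e(s)<1/2$, from (1), and from the root-$n$ consistency of the untruncated estimate $\hat I$ at every $f\in\mathcal X_r$. QED

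## 4. Concluding remarks

1. Configuration (B) shows why the two classes share a threshold. As $s\to5/6$, it tends to $R^{2/3}$ spikes of width $1/R$ and height $R^{-2/3}$, at distance $R=n^{3/4}$ from the origin. These spikes use up the $L^2$ allowance in (7), and each has the largest mass permitted by (8). Their total variation is of order one, so the extra restriction costs nothing at this value of $s$. The bound (8) rests on the positivity of $f$ and on the height $j^{-1/12}$ of $\phi_j$ near its turning point.

2. The failure below $11/6$ is not caused by an infinite asymptotic variance. By (15), $\int x^2f^3$ is bounded on $\mathcal V_r$ already for $r\ge9/5$.

3. The standard Cauchy density equals $(2\pi)^{-1}\int_0^\infty e^{-t(1+x^2)/2}dt$. By (16), its even coefficients are asymptotic to a positive multiple of $j^{-5/4}$. It thus has $r=5/2$, which is excluded by the condition $r\ge3$ but covered by Theorem 2.3.

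4. The variance in Theorem 2.3 has the factor 4, as in [4] and [11], where [1] states the factor 2. The two linear terms in the decomposition used in [1] have the same limit, so their covariance must be included.

5. We have not determined the powers of the logarithm in (3), and we claim no limit law at $r=11/6$. The estimates of Theorems 2.1 and 2.2 use $r$ and $L$, while that of Theorem 2.3 does not. The lower bounds concern the functionals (1) with $g$ unknown; if $g$ is fully specified, the problem is parametric.
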